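# The Cost of Enforcing Symmetries Beyond the Vocabulary in Multi-head Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the multi-head self-attention (MHSA) layers that are equivariant on sequences drawn from a vocabulary $X\subset\mathbb R^D$, but not necessarily on the whole feature space. The group still permutes clusters of heads, but the clusters and the permutation may depend on the query token. For $H$ heads, equivariance at length $2H+1$ implies equivariance at all lengths, while length $2H-1$ does not suffice. We then ask how many heads an exactly equivariant layer needs in order to reproduce such a layer. On binary tokens the answer can be exponential: we construct a layer with at most $D^3$ one-dimensional heads that requires $2^{D-1}$. For the same representations, every exactly equivariant layer with fewer than $2^{\lfloor (D-1)/2\rfloor}$ heads is identically zero. On $N$ one-hot tokens, $NH+1$ heads always suffice, which is asymptotically optimal for every composite $H$. For arbitrary vocabularies and groups, $H(2H)^{H(D+1)}$ heads suffice, and $H$ suffice if the group is connected.

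## 1 Introduction

The symmetry of a learning task concerns the inputs that can occur. In modular addition these are one-hot vectors, and in many combinatorial tasks they are bit strings. An equivariant architecture makes a larger promise: it respects the symmetry on every vector of the feature space, including vectors that encode nothing.

For a linear map the two requirements coincide as soon as the data span the feature space. An attention layer is built from linear and bilinear maps, so one might expect the same of it.

Ông & Bökman (2026) classified the MHSA layers that are equivariant on the whole feature space. All of them arise from weight sharing along a group action on head clusters. The authors also note that solving a task on one-hot inputs need not make a layer equivariant in this sense, and their modular addition experiments therefore add a loss on Gaussian tokens. This remark leads to our question.

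> *Which attention layers are equivariant on their vocabulary, and can each of them be replaced by an exactly equivariant layer of comparable size?*

First, we prove a structure theorem for an arbitrary vocabulary (Theorem 1). The group now acts on pairs consisting of a query token and a cluster of heads at that token. This action need not come from any action on the heads.

Second, we bound the number of heads that a replacement needs. The outcome depends on the vocabulary and the group.

*When exactness is costly (Theorems 2 and 3):* On binary tokens, polynomially many heads can compute a perfectly equivariant function that no exactly equivariant layer of subexponential size even approximates. On one-hot tokens, the worst-case overhead is a factor of the vocabulary size.

*When it is free (Theorem 4 and Proposition 3):* No extra heads are needed if the group is connected, or if the vocabulary cannot be covered by $2H-1$ hyperplanes.

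The trade-off found by Ông and Bökman is that one architecture reaches only one component of the equivariance locus. Ours remains when all components, all head dimensions, and exponentially many heads are made available.

## 2 Preliminaries: Attention and Equivariance on a Vocabulary

***Multi-head self-attention.*** Let $V=\mathbb R^D$ and $W$ be the Euclidean input and output spaces. A layer with QK matrices $M_h\in\mathrm{End}(V)$ and OV matrices $R_h\in\mathrm{Hom}(V,W)$ computes, at every length $L$,

$$
T(x_1,\dots,x_L)_i=\sum_{h=1}^H\frac{\sum_{j}e^{\langle x_i,M_hx_j\rangle}R_hx_j}{\sum_{j}e^{\langle x_i,M_hx_j\rangle}}. \tag{1}
$$

It has head dimension $d$ if all these matrices have rank at most $d$. We write $R=\sum_hR_h$ for the total OV matrix, and $R_m=\sum_{h:M_h=m}R_h$ for $m\in\mathrm{End}(V)$.

***Exact equivariance.*** Let a group $G$ act orthogonally on $V$ and $W$. The equivariance condition is

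$$
T(gx_1,\dots,gx_L)_i=g\,T(x_1,\dots,x_L)_i\qquad\text{for all }g\in G. \tag{2}
$$

Theorem 1 of Ông & Bökman (2026) states that, for any $L\ge3$, Eq. (2) holds on all of $V^L$ if and only if

$$
R_{gmg^{-1}}=gR_mg^{-1}\qquad\text{for all }m\in\mathrm{End}(V),\ g\in G. \tag{3}
$$

We call such a layer *exactly equivariant*. Its *support* $S=\{m:R_m\neq0\}$ is a union of conjugation orbits, and it has at least $|S|$ heads.

***Vocabularies.*** A *vocabulary* is a $G$-stable set $X\subset V$ that spans $V$. It may be infinite. A layer is *$X$-equivariant* if Eq. (2) holds on $X^L$ for every $L$ and $i$. A vocabulary is *one-hot* if it is an orthonormal basis.

Softmax only sees differences between keys. We therefore set $V_0=\mathrm{span}\{x-y:x,y\in X\}$ and let $\Pi$ be the orthogonal projection onto $V_0$. It commutes with $G$. For one-hot tokens, $\Pi$ subtracts the mean of the coordinates.

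## 3 The Structure Theorem on a Vocabulary

**Definition 1.** The *query vector* of head $h$ at $x\in X$ is $q_h(x)=\Pi M_h^\top x$. The *profile* of the layer at $x$ is the finitely supported function

$$
\nu_x(q)=\sum_{h:\,q_h(x)=q}R_h\Pi,\qquad q\in V_0.
$$

Thus heads are clustered separately at each token, according to whether they attend in the same way from that token.

**Theorem 1 (Structure of $X$-equivariant MHSA).** *Let $T$ have $H$ heads, and fix $L\ge2H+1$. The following are equivalent:*

1. *Eq. (2) holds on $X^L$ at one output position.*
2. *$T$ is $X$-equivariant.*
3. *$R$ commutes with $G$, and $\nu_{gx}(gq)=g\,\nu_x(q)\,g^{-1}$ for all $g\in G$, $x\in X$ and $q\in V_0$.*

The proofs for this section are in Appendix B.

To read condition (3), suppose that every $R_h\Pi$ is nonzero and that the query vectors at each token are distinct. The condition on profiles then says that there are permutations $\sigma(g,x)$ of the heads with

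$$
q_{\sigma(g,x)h}(gx)=g\,q_h(x),\qquad R_{\sigma(g,x)h}\Pi=gR_h\Pi g^{-1}.
$$

They form a cocycle: $\sigma(gg',x)=\sigma(g,g'x)\,\sigma(g',x)$. The head permutations of Ông and Bökman correspond to cocycles that do not depend on $x$.

**Example 1 (Two heads for two endpoints).** Let the tokens be the one-hot encoded edges $e_{ij}$ of the complete graph on $n\ge5$ vertices, with $G=S_n$ and $W=V$. Let $s_i$ be the sum of the edges at vertex $i$. For $i<j$, put

$$
M_1^\top e_{ij}=s_i,\qquad M_2^\top e_{ij}=s_j,\qquad R_1=R_2=\mathrm{Id}.
$$

Each head depends on the ordering of the vertices, but the profile does not, so the layer is $X$-equivariant. The transposition $(12)$ exchanges the heads at $e_{12}$ and fixes them at $e_{34}$. Any exactly equivariant layer with the same outputs needs at least $n$ heads (Appendix C.2).

On the whole feature space, three tokens decide equivariance for every $H$. On a vocabulary, the length $2H+1$ is optimal up to one token.

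**Proposition 1.** *Let $G=C_2$ exchange two one-hot tokens and act on $W=\mathbb R$ by sign. For every $H$ and every $L\le 2H-1$, some $H$-head layer satisfies Eq. (2) on $X^L$ but is not $X$-equivariant.*

Query dependence also affects the number of architectures needed to cover all equivariant layers. For fixed finite $G$ and fixed $H,d$, the single-layer lower bounds of Ông & Bökman (2026) and Chen & Wang (2026) stay bounded as $D$ grows. On a vocabulary the number can grow exponentially. By a *polynomial architecture* we mean a polynomial map from some $\mathbb R^P$ to the matrices $(M_h,R_h)_h$.

**Proposition 2.** *Let $G=C_2$ act on $N\ge3$ one-hot tokens by a transposition, with $W=V$. There are $2^{N-2}$ $X$-equivariant layers with $H=d=2$ such that any two-head polynomial architecture containing only $X$-equivariant layers reproduces at most one of them on $X$.*

## 4 Bounds on the Number of Heads of an Exactly Equivariant Model

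**Definition 2.** For an $X$-equivariant layer $T$, let $H_{\rm eq}(T)$ be the least number of heads of an exactly equivariant layer that agrees with $T$ on all sequences over $X$. The head dimension is unrestricted.

For finite $G$, group averaging gives $H_{\rm eq}(T)\le|G|H$. Our main lower bound shows that a factor close to $|G|$ can be necessary, even when $G$ is exponentially larger than the layer.

Let $D=n+1\ge2$ and $X=\{\pm1\}^D$, with coordinates $x^0,\dots,x^n$. We call $x^0$ the *marker* and write $\chi(x)=x^1\cdots x^n$. Let $G$ be any group of signed permutations of the last $n$ coordinates. Then $\chi(gx)=\varepsilon(g)\chi(x)$ for a character $\varepsilon$, through which we let $G$ act on $W=\mathbb R$.

**Theorem 2 (Binary tokens).** *There are layers $T_\gamma$, $\gamma>0$, each with at most $D^3$ heads of dimension one, such that:*

1. *Every $T_\gamma$ is $X$-equivariant. As $\gamma\to\infty$, its output at position $i$ tends to $(x_i^0)^D\chi(x_i)$ on every sequence in which both markers occur.*
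2. *$H_{\rm eq}(T_\gamma)$ is at least the size of the smallest $G$-orbit in $\{\pm1\}^n$. For the group $G=\{\pm1\}^n$ of sign changes, $H_{\rm eq}(T_\gamma)\ge 2^n=|G|$.*
3. *For $G=\{\pm1\}^n$, every exactly equivariant layer with fewer than $2^{\lfloor n/2\rfloor}$ heads is identically zero.*

The proof is in Appendix C.1. By (3), the separation survives approximation, and it holds at any single length $L\ge2$.

**Example 2.** Take 128-bit tokens and the group of sign changes. The layer $T_\gamma$ has at most $2^{21}$ heads and no equivariance error on any sequence of tokens. An exactly equivariant layer needs $2^{127}$ heads to reproduce it, and $2^{63}$ heads to output anything other than zero.

**Example 3.** For the group of even sign changes, the output is invariant and (2) gives $2^{n-1}$ heads. For another example, let $S_k$ relabel tournaments on $k$ vertices, encoded by $n=\binom k2$ signs. A tournament has at most $3^{(k-1)/2}$ automorphisms (Dixon, 1967). Thus $O(k^6)$ heads must be replaced by at least $k!/3^{(k-1)/2}$.

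One-hot vocabularies admit a much smaller bound, which we can match.

**Theorem 3 (One-hot tokens).** *On $N$ one-hot tokens, every $X$-equivariant $H$-head layer satisfies $H_{\rm eq}(T)\le NH+1$. For each fixed composite $H$, there are examples with $N\to\infty$ and $H_{\rm eq}(T)\ge(1-o(1))NH$.*

Finally, there is a bound that depends on neither the vocabulary nor the group. It applies to infinite groups, where averaging a given layer may produce infinitely many heads.

**Theorem 4 (Arbitrary tokens).** *Every $X$-equivariant $H$-head layer satisfies*

$$
H_{\rm eq}(T)\le H\,(2H)^{H(D+1)}.
$$

*If $G$ is connected and acts continuously, then $H_{\rm eq}(T)\le H$.*

The proof (Appendix D) shows that the parameters reproducing $T$ on $X$ form a finite union of affine subspaces. The group must permute the finitely many points of least norm. We record three further cases in which no extra heads are needed.

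**Proposition 3.** *An $X$-equivariant $H$-head layer has $H_{\rm eq}(T)\le H$ in each of the following cases:*

- *(a) $X$ is not contained in a union of $2H-1$ linear hyperplanes.*
- *(b) The $R_h\Pi$ are linearly independent, and some token has $H$ distinct query vectors.*
- *(c) $G=C_p$ cyclically permutes $p$ one-hot tokens, $p$ is prime, and $H\le p-2$.*

Case (a) covers spheres in dimension $D\ge2$. It also covers $G$-stable grids $Q^D$ with $|Q|\ge2H$, since a hyperplane contains at most $|Q|^{D-1}$ grid points. Case (b) shows that any overhead requires relations among the heads, such as $R_1=R_2$ in Example 1. Case (c) applies to modular addition.

## 5 Summary, Limitations & Future Work

We classified the attention layers that are equivariant on a vocabulary and bounded the cost of making them equivariant everywhere. This cost can be exponential for binary tokens, is at worst linear in the vocabulary size for one-hot tokens, and vanishes for connected groups.

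*Other resources.* We count heads in a single layer with a fixed token embedding. Additional equivariant features or layers may reduce the cost. Our upper bounds may increase the head dimension.

*A fixed number of heads.* In Theorem 2, $H$ grows with $D$. For fixed $H$, the lower bound of Theorem 3 is linear in $D$ and the upper bound of Theorem 4 is exponential. We do not know the true worst case over all vocabularies in this regime.

*Training.* We make no claim about which layers training finds. Theorem 1 suggests a test for models trained without an equivariance loss: compare their profiles token by token, since the matrices $M_h$ need not form orbits.

**AI use statement.** This paper was written by an AI model. The proofs have not been machine-checked, and no experiments were run.

## A Related Work

*Equivariant attention.* The closest work is Ông & Bökman (2026). We use their criterion (3), their group averaging construction, and, in Proposition 2, their irreducibility argument. Shahverdi et al. (2026) derive layerwise equivariance from identifiability, a route that Theorem 1 also takes. Chen & Wang (2026) treat looped layers and minimum head counts, which they show can grow exponentially with loop depth. The classifications of Ông and Bökman and of Chen and Wang concern equivariance on the full feature space.

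*The cost of symmetry.* For ReLU networks, see Agrawal & Ostrowski (2022) and Chen et al. (2025). Bökman & Kahl (2023) observe that a network which is invariant only on its data can be smaller than a layerwise equivariant one, for instance when features always occur together in several orientations. Theorem 2 is an exponential separation of this kind for attention. In combinatorial optimization, Kaibel et al. (2012) give a related separation between symmetric and asymmetric descriptions of a symmetric object.

*Attention as a rational function.* Kim & Kim (2026) recover heads by rational interpolation from repeated-token queries of length up to $2H+1$, with freely chosen real tokens. Lemma 1 is a multivariate relative of this idea for a prescribed vocabulary. Clearing attention denominators is also used by Rajaraman et al. (2026), who study parity across positions, and by Opazo (2026).

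*Classical ingredients.* That parity is not a sum of functions of fewer variables goes back to Minsky & Papert (1969). Encoding line sums by polynomials, as in Lemma 2, is standard in discrete tomography (Hajdu & Tijdeman, 2001). So is the isolation argument in Proposition 3(a) (Heppes, 1956).

## B Proof of Theorem 1 and Its Companions

### B.1 Identifiability on a vocabulary

Subtracting the score of $x_i$ from all scores in Eq. (1) gives, for tokens in $X$,

$$
T(x_1,\dots,x_L)_i=Rx_i+\sum_q\frac{\sum_je^{\langle q,x_j-x_i\rangle}\,\nu_{x_i}(q)(x_j-x_i)}{\sum_je^{\langle q,x_j-x_i\rangle}}. \tag{4}
$$

**Lemma 1.** *Let $T,T'$ have $H,H'$ heads, and let $L\ge H+H'+1$. If they agree on $X^L$ at one position, then $R=R'$ and $\nu_x=\nu'_x$ for all $x\in X$. Conversely, these equalities imply agreement on all sequences over $X$.*

*Proof.* The converse follows from Eq. (4). For the direct statement, constant sequences give $R=R'$, since $X$ spans $V$.

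Fix $a\in X$ and put $\Delta=\nu_a-\nu'_a$. Suppose that its support $Q$ is nonempty. Note that $|Q|\le L-1$. Choose a finite set $A\subset X$ containing $a$ such that the vectors $b-a$, $b\in A$, span $V_0$. In variables $t=(t_b)_{b\in A}$, define

$$
\ell_q(t)=\sum_{b}t_be^{\langle q,b-a\rangle},\qquad
\lambda_q(t)=\sum_bt_be^{\langle q,b-a\rangle}\Delta(q)(b-a),
$$

$$
F=\sum_{q\in Q}\lambda_q\prod_{q'\in Q\setminus\{q\}}\ell_{q'}.
$$

Place $a$ at the given position and fill the other positions from $A$. By Eq. (4), $F$ vanishes at the resulting vector of token counts.

On the hyperplane $\sum_bt_b=L$, use $(t_b)_{b\ne a}$ as coordinates. There $F$ has degree at most $L-1$ and vanishes at all nonnegative integer points with coordinate sum at most $L-1$. Newton's forward-difference formula shows that it vanishes on the hyperplane. Since $F$ is homogeneous, $F=0$.

Each $\ell_q$ has $t_a$-coefficient $1$, and its other coefficients determine $q\in V_0$. The $\ell_q$ are therefore pairwise nonproportional. Hence $F=0$ forces $\ell_q$ to divide each coordinate of $\lambda_q$. These coordinates are linear forms with $t_a$-coefficient $0$, so they vanish. Thus $\Delta(q)$ vanishes on $V_0$, and $\Delta(q)=\Delta(q)\Pi=0$, a contradiction. ∎

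### B.2 The proof of Theorem 1

Let $T^g$ have matrices $gM_hg^{-1}$ and $gR_hg^{-1}$. Then

$$
T^g(gx_1,\dots,gx_L)_i=g\,T(x_1,\dots,x_L)_i.
$$

Its total OV matrix is $gRg^{-1}$, and its profiles satisfy $\nu^g_{gx}(gq)=g\nu_x(q)g^{-1}$.

Condition (1) says that every $T^g$ agrees with $T$ on $X^L$ at one position. Condition (2) says that they agree on all sequences over $X$. Condition (3) says that they have the same total OV matrix and profiles. These are equivalent by Lemma 1. ∎

### B.3 The proof of Proposition 1

Call the tokens $a,b$. Set $M_h^\top a=M_h^\top b=h(a-b)$ and $R_h=c_h(a-b)^\top$ for $h=1,\dots,H$. On a sequence with counts $t_a,t_b$, every output equals $\sum_hc_h\tanh(h+\tau)$, where $\tau=\frac12\log(t_a/t_b)\in[-\infty,\infty]$. Eq. (2) becomes

$$
\sum_hc_h\big(\tanh(h+\tau)+\tanh(h-\tau)\big)=0.
$$

This holds automatically for infinite $\tau$. At length $L$ there are $\lfloor L/2\rfloor<H$ finite values of $|\tau|$, so there is a solution $c\neq0$. If $c_h\ne0$, then $\nu_a(h(a-b))\neq0$, whereas $\nu_b(h(b-a))=0$. This violates Theorem 1(3). ∎

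### B.4 The proof of Proposition 2

Let the generator $g$ exchange $b,b'$ and fix $a_1,\dots,a_{N-2}$. The vectors $f_-=b-b'$ and $f_+=b+b'-2a_1$ lie in $V_0$, and $gf_\pm=\pm f_\pm$. For $I\subset\{1,\dots,N-2\}$, define $T_I$ by

$$
M_1^\top a_i=\begin{cases}f_-,&i\in I,\\ f_+,&i\notin I,\end{cases}\qquad M_1^\top b=M_1^\top b'=0,
$$

together with $M_2=-M_1$ and $R_1=R_2=(b+b')(b+b')^\top$. It has head dimension two and satisfies Theorem 1(3).

Suppose one architecture reproduces $T_I$ and $T_J$, with $i\in I\setminus J$. Writing $q_h=q_h(a_i)$, consider these polynomials in its parameters:

$$
p_1=\|R_1\Pi\|^2\|R_2\Pi\|^2\|q_1-q_2\|^2\|gq_1-q_1\|^2,\qquad p_2=\|gq_1-q_2\|^2.
$$

Wherever $p_1\ne0$, the support of $\nu_{a_i}$ is $\{q_1,q_2\}$. By Theorem 1 it is $g$-stable, so $gq_1=q_2$. Hence $p_1p_2=0$ identically.

By Lemma 1, a realization of $T_I$ has $\{q_1,q_2\}=\{\pm f_-\}$ and both $R_h\Pi\ne0$, so $p_1\ne0$ there. A realization of $T_J$ has $\{q_1,q_2\}=\{\pm f_+\}$, so $p_2\ne0$ there. But a product of two nonzero polynomials is nonzero. ∎

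## C Proofs of Theorems 2 and 3

### C.1 Binary tokens

The scores of our heads will be affine functions of a Hamming distance $b$. We choose the OV matrices so that, after coinciding heads are summed, only the parity of $b$ remains.

**Lemma 2.** *Put $k_0=\binom n2$ and*

$$
\kappa(z)=z^{k_0}\prod_{s=1}^n(1-z^s)=\sum_r\kappa_rz^r.
$$

*There is a polynomial $P(w,z)=\sum_{j=0}^n\sum_{k=0}^{n^2}c_{jk}w^jz^k$ such that $P(z^b,z)=(-1)^b\kappa(z)$ for $b=0,\dots,n$. Equivalently,*

$$
\sum_{j,k:\ jb+k=r}c_{jk}=(-1)^b\kappa_r\qquad\text{for all }r. \tag{5}
$$

*Proof.* Write $(z)_b=\prod_{s=1}^b(1-z^s)$. The Gaussian binomial coefficient $(z)_n/((z)_b(z)_{n-b})$ is a polynomial of degree $b(n-b)$. Set

$$
P(w,z)=\sum_{b=0}^n z^{\binom{n-b}2}\frac{(z)_n}{(z)_b(z)_{n-b}}\prod_{\substack{0\le s\le n\\ s\ne b}}(w-z^s).
$$

At $w=z^b$, only the $b$-th summand survives, and

$$
\prod_{s\ne b}(z^b-z^s)=(-1)^bz^{\binom b2+b(n-b)}(z)_b(z)_{n-b}.
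$$

Since $\binom{n-b}2+\binom b2+b(n-b)=k_0$, this gives the required value. The degree in $w$ is at most $n$, and the degree in $z$ is at most $\binom n2+\binom{n+1}2=n^2$. ∎

**Step 1: The layer.** For $x\in X$, let $b(x)$ count the indices $s\ge1$ with $x^s\ne x^0$. Then

$$
x^0b(x)=\tfrac12\Big(nx^0-\sum_{s\ge1}x^s\Big),\qquad(-1)^{b(x)}=(x^0)^n\chi(x).
$$

The first expression is linear in $x$. We can therefore define a head of dimension one, for each pair $(j,k)$ in Lemma 2, by

$$
M_{jk}^\top x=\gamma\,x^0\big(jb(x)+k-k_0-\tfrac12\big)e_0,\qquad R_{jk}=-\tfrac12c_{jk}e_0^\top.
$$

There are $(n+1)(n^2+1)\le D^3$ heads.

Consider a query $x$. Suppose that $L_+\ge1$ tokens of the sequence share its marker and $L_-$ do not, and put

$$
\psi(u)=\frac{L_+e^u-L_-e^{-u}}{L_+e^u+L_-e^{-u}}.
$$

A head with query vector $ux^0e_0$ averages the markers to $x^0\psi(u)$. By Eq. (5), the output at $x$ is

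$$
(x^0)^D\chi(x)\,\omega,\qquad\text{where}\quad\omega=-\tfrac12\sum_r\kappa_r\,\psi\big(\gamma(r-k_0-\tfrac12)\big).
$$

The factor $\omega$ depends only on the markers, which $G$ fixes. So $T_\gamma$ is $X$-equivariant.

Now let $L_-\ge1$ and $\gamma\to\infty$. The value of $\psi$ tends to $-1$ for $r=k_0$ and to $1$ for $r>k_0$. We have $\kappa_r=0$ for $r<k_0$, $\kappa_{k_0}=1$, and $\sum_r\kappa_r=\kappa(1)=0$. Hence $\omega\to1$, which proves (1).

**Step 2: Exact reproduction.** Let $T'$ be exactly equivariant, with support $S$, and agree with $T_\gamma$ on all sequences over $X$. By Lemma 1 the two layers have the same profiles. Here $\Pi=\mathrm{Id}$.

For $x^0=1$, sum $\nu_x(q)e_0$ over all $q$ with $\langle q,e_0\rangle=-\gamma/2$. Computing this for both layers, and using Eq. (5) at $r=k_0$, gives

$$
\sum_{m\in S}(R'_me_0)\,\mathbf 1\big[\langle x,me_0\rangle=-\gamma/2\big]=-\tfrac12\chi(x).
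$$

Multiply by $\chi(x)$ and sum over $(x^1,\dots,x^n)\in\{\pm1\}^n$. The right side gives $-2^{n-1}$. The term of $m$ gives zero if $(me_0)^s=0$ for some $s\ge1$, because its indicator is then independent of $x^s$.

Thus, for some $m\in S$, the last $n$ coordinates of $me_0$ are all nonzero. Since $G$ fixes $e_0$, any $g$ commuting with $m$ fixes $me_0$, and hence its sign pattern in $\{\pm1\}^n$. The orbit of $m$ is therefore at least as large as the orbit of that pattern. It lies in $S$, which proves (2).

**Step 3: Small layers vanish.** Let $G=\{\pm1\}^n$, with the convention $g_0=1$. A nonzero exactly equivariant layer has some $m$ with $R_m\ne0$. Choose $s_*\in\{0,\dots,n\}$ with $R_me_{s_*}\neq0$.

Form a graph on $\{0,\dots,n\}$ by joining $s,s'$ when $m_{ss'}\neq0$ or $m_{s's}\ne0$. An element $g$ commutes with $m$ exactly when its signs are constant on connected components. If $k$ components avoid the vertex $0$, the orbit of $m$ therefore has size $2^{n-k}$.

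Let $g$ flip one such component $C$. Eq. (3) gives $\varepsilon(g)g_{s_*}=1$, so $|C|$ is even unless $s_*\in C$. Hence $2k-1\le n$, and the orbit has at least $2^{\lfloor n/2\rfloor}$ elements. This proves (3). ∎

### C.2 One-hot tokens

**Lemma 3.** *Let an exactly equivariant layer $T'$ with support $S$ agree with $T$ on all sequences over $X$. If $\nu_x(q)\ne0$, there is an $m\in S$ such that every $g$ fixing both $m$ and $x$ also fixes $q$.*

*Proof.* By Lemma 1, $\nu_x(q)$ is the sum of $R'_m\Pi$ over those $m\in S$ with $\Pi m^\top x=q$. So such an $m$ exists, and it has the stated property. ∎

In Example 1, take $x=e_{12}$ and $q=\Pi s_1$. The permutation $(12)(34)$ fixes $x$ and moves $q$, so $A_n$ does not fix $m$. For $n\ge5$, every nontrivial $A_n$-orbit has at least $n$ elements. This proves the claim made there.

**The upper bound in Theorem 3.** For each pair $(a,q)$ with $a\in X$ and $\nu_a(q)\ne0$, take a head with QK matrix $aq^\top$ and OV matrix $\nu_a(q)$. There are at most $NH$ such pairs. Add one head with QK matrix $0$ and OV matrix $R-NR\Pi$.

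By Theorem 1(3), conjugation by $g$ carries head $(a,q)$ to head $(ga,gq)$ and fixes the last head. So the new layer is exactly equivariant.

Since $\sum_q\nu_a(q)=R\Pi$, its total OV matrix is $R$. At token $a$, the heads $(a,q)$ contribute exactly $\nu_a$ to the profile. All other heads have query vector $0$, and together contribute

$$
(N-1)R\Pi+(R-NR\Pi)\Pi=0.
$$

The two layers agree by Lemma 1.

**The lower bound in Theorem 3.** Write $H=H_1H_2$ with $H_1,H_2\ge2$, and let $G=C_{H_1}^n\times C_{H_2}^n$. Take tokens $a_{ij}$, $b_{i,u}$ and $c_{j,v}$, where $1\le i,j\le n$, $u\in C_{H_1}$ and $v\in C_{H_2}$. Thus $N=n^2+n(H_1+H_2)$. An element $(g,g')$ fixes every $a_{ij}$ and acts by

$$
b_{i,u}\mapsto b_{i,u+g_i},\qquad c_{j,v}\mapsto c_{j,v+g'_j}.
$$

It acts trivially on $W=\mathbb R$. For each pair $(u,v)$, define a head by

$$
M_{uv}^\top a_{ij}=b_{i,u}+c_{j,v},\qquad R_{uv}=\sum_{i,j}a_{ij}^\top,
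$$

with $M_{uv}^\top$ zero on the other tokens. The group permutes the $H$ distinct query vectors at each $a_{ij}$, so Theorem 1(3) holds. Also $R_{uv}\Pi\ne0$.

Apply Lemma 3 with $x=a_{ij}$ and $q=\Pi(b_{i,0}+c_{j,0})$. For each $(i,j)$, it yields an orbit in $S$ whose stabilizer lies in $\{g_i=0,\ g'_j=0\}$. Stabilizers are constant along orbits because $G$ is abelian.

Suppose that $\alpha$ of the coordinates $g_i$ and $\beta$ of the coordinates $g'_j$ vanish on the stabilizer of an orbit. This orbit serves $\alpha\beta$ pairs, and its size is at least $H_1^\alpha H_2^\beta\ge\alpha\beta H$. Summing over orbits gives

$$
|S|\ge n^2H=(1-o(1))NH.\qquad ∎
$$

## D Geometry of the Set of Realizations

### D.1 The proof of Theorem 4

Fix $T$, with total OV matrix $R$ and profiles $\nu_x$. Let $\theta=(M_h,R_h)_{h\le H}$ now be a variable parameter. Let $\Phi$ be the set of $\theta$ whose layer $T_\theta$ agrees with $T$ on all sequences over $X$. By Lemma 1,

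$$
\Phi=\{\theta\in A_0:\nu_x^\theta=\nu_x\text{ for all }x\in X\},\qquad A_0=\Big\{\theta:\sum_hR_h=R\Big\}.
$$

**Lemma 4.** *$\Phi$ is a union of at most $(2H)^{H(D+1)}$ affine subspaces.*

*Proof.* Consider the linear functions of $\theta$ given by

$$
\sum_h\Pi M_h^\top v_h\quad(v\in V^H),\qquad\qquad\sum_hc_hR_h\Pi\quad(c\in\mathbb R^H). \tag{6}
$$

For a nonempty affine subspace $A\subset A_0$, the $v$ and the $c$ for which these functions are constant on $A$ form two linear spaces. Let $r(A)\le H(D+1)$ be the sum of their dimensions. We show by downward induction on $r(A)$ that $A\cap\Phi$ is a union of at most $(2H)^{H(D+1)-r(A)}$ affine subspaces.

This is clear if $A\subset\Phi$. Otherwise, choose $x$ such that $\nu_x^\theta\ne\nu_x$ for some $\theta\in A$. List the distinct functions on $A$ among the maps $\theta\mapsto q_h(x)$ and the constants $q\in\operatorname{supp}\nu_x$ as $f_1,\dots,f_k$. Then $k\le2H$, and

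$$
\nu_x^\theta-\nu_x=\sum_{j=1}^kw_j(\theta)\,\delta_{f_j(\theta)}.
$$

Here $\delta_q$ is the indicator of $\{q\}$, and each $w_j$ is a sum of some of the $R_h\Pi$ minus a constant.

One of the $w_j$, say $w_1$, is not identically zero on $A$. Every $\theta\in A\cap\Phi$ must satisfy one of the $k$ equations

$$
w_1(\theta)=0,\qquad f_1(\theta)=f_j(\theta)\quad(2\le j\le k).
$$

None of these holds identically on $A$, and each prescribes the value of a function in Eq. (6). Each solution set in $A$ is thus either empty or an affine subspace with strictly larger $r$. In particular, all are empty when $r(A)=H(D+1)$. This proves both the base case and the induction step. Now take $A=A_0$. ∎

The set $\Phi$ is nonempty, and each affine subspace has a unique point of least Frobenius norm. So the points of least norm in $\Phi$ form a nonempty set $\Omega$ with $|\Omega|\le(2H)^{H(D+1)}$.

Conjugation by $G$ preserves the norm. It also preserves $\Phi$, because $T$ is $X$-equivariant. Hence $G$ permutes $\Omega$. The layer

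$$
\frac1{|\Omega|}\sum_{\theta\in\Omega}T_\theta
$$

is therefore exactly equivariant, agrees with $T$ on all sequences over $X$, and has $H|\Omega|$ heads. A connected group acting continuously fixes the finite set $\Omega$ pointwise, so in that case a single $\theta\in\Omega$ suffices. ∎

### D.2 The proof of Proposition 3

In each case we find a function $\mu:\mathrm{End}(V)\Pi\to\mathrm{Hom}(V,W)\Pi$, supported on $k\le H$ points, such that

$$
\nu_x(q)=\sum_{m:\,m^\top x=q}\mu(m),\qquad\mu(gmg^{-1})=g\mu(m)g^{-1}. \tag{7}
$$

This suffices. If $k\ge1$, take the heads $\big(m,\ \mu(m)+R(\mathrm{Id}-\Pi)/k\big)$ for $m\in\operatorname{supp}\mu$. If $k=0$, take the single head $(0,R)$. The resulting layer satisfies Eq. (3) and has the same total OV matrix and profiles as $T$.

For (a) and (b), set $\mu(m)=\sum_{h:M_h\Pi=m}R_h\Pi$. The first identity in Eq. (7) then holds by definition.

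(a) Let $\mu^g$ be the corresponding function for $T^g$, and suppose that $\mu-\mu^g$ is nonzero at $m$. Its support has at most $2H-1$ other points $m'$. By assumption, some $x\in X$ lies outside all the proper subspaces $\ker(m-m')^\top$. The profiles of $T$ and $T^g$ at $x$ then differ at $m^\top x$, contradicting Theorem 1. So $\mu=\mu^g$, which is the second identity.

(b) Fix $g$, and let $x$ have $H$ distinct query vectors. Both $\nu_x$ and $\nu_{gx}$ have $H$ support points. Theorem 1 therefore gives a permutation $\sigma$ with $gR_h\Pi g^{-1}=R_{\sigma h}\Pi$.

For any token $y$, expand $\nu_{gy}(gq)=g\nu_y(q)g^{-1}$ in the independent matrices $R_h\Pi$. Comparing coefficients gives $q_{\sigma h}(gy)=gq_h(y)$. Since $X$ spans $V$, we get $M_{\sigma h}\Pi=gM_h\Pi g^{-1}$, and the second identity follows.

(c) The values $\nu_x(q)$ generate a $G$-stable subgroup of $\sum_h\mathbb Z\,R_h\Pi$. This subgroup is free abelian of rank at most $H<p-1$. A nontrivial action of $C_p$ on $\mathbb Z^r$ requires $r\ge p-1$, because the $p$-th cyclotomic polynomial is irreducible. Hence every $\nu_x(q)$ commutes with $G$.

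Fix a token $a$. For each $q\in\operatorname{supp}\nu_a$, define $m_q$ by $m_q^\top(ga)=gq$, and set $\mu(m_q)=\nu_a(q)$. Each $m_q$ commutes with $G$, and both identities in Eq. (7) follow from Theorem 1(3). ∎
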